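# Index policies for shooting problems under crossfire

Claude

*Autonomous unpublished manuscript*

**Abstract**

A single Red shoots at a collection of Blue targets, each of which evolves as a Markov chain when engaged, and seeks the largest expected return before she is killed. If only the Blue under attack can fire back, a Gittins index policy is known to be optimal. We study the problem in which all Blues fire at Red throughout, assuming that the threat from each is observed and never increases. Unless NP = RP, no polynomial-time policy then secures even an inverse polynomial share of the optimal return. Guarantees return if Red is granted a protection factor $s$, which divides all her hazards, and is compared with an optimal but unprotected Red. For every $s>2$, a randomised policy which mixes suppressive fire with bursts directed by Gittins indices secures a share depending on $s$ alone. For deterministic polynomial-time policies, with finite state spaces and an option to disengage, two is the exact threshold. An inverse polynomial share is attainable above it and, unless P = NP, is unattainable below it. We also determine this threshold when crossfire is limited relative to the risk of engagement.

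## 1 Introduction

In a shooting problem a single defender, Red, must decide which of several Blue targets to engage next, knowing that she may not live to engage them all. Glazebrook, Kirkbride, Mitchell, Gaver and Jacobs (2007), following Manor and Kress (1997) and Glazebrook and Washburn (2004), showed that a broad class of such problems are generalised bandits in the sense of Nash (1980). Each Blue therefore has an index of the kind introduced by Gittins and Jones (1974), and these indices determine an optimal policy.

Their model allows for learning, cumulative damage and disengagement. However, it requires the risk of a shot to be determined by the Blue at which it is aimed. The other Blues have no influence on Red's survival, so she never has a reason to suppress one of them.

We remove this requirement and allow *crossfire*, in which every Blue contributes to Red's hazard at every epoch. The result is a multi-armed bandit whose discount factor depends on the states of all the arms.

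Simultaneous fire is the subject of the one-against-many duel of Friedman (1977), Kikuta (1983) and Lin (2014), where targets are memoryless and Red wishes to outlive them all. If Red wished only to minimise her expected accumulated hazard, she would face a holding cost problem of the type solved by Klimov (1974). Chen *et al.* (2026) study the neutralisation of several threats under completion time and deadline objectives. We know of no earlier guarantee for the return obtained from general Markovian targets under crossfire.

Suppose that each Blue's threat is observed and cannot increase. We prove the following.

1. Unless NP = RP, no efficient policy secures an inverse polynomial share of the optimal return, even with randomisation (Theorem 1).
2. If Red's hazards are divided by any $s>2$, a randomised index policy secures a constant share of the unprotected optimum. The constant does not depend on the number of Blues or on their characteristics (Theorem 2).
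3. For deterministic polynomial-time policies on finite instances with disengagement, the protection needed for an inverse polynomial share has threshold $1+\kappa$, unless P = NP. Here $\kappa\le1$ measures the strength of crossfire, and $\kappa=1$ imposes no restriction (Theorem 3).

Several ingredients come from elsewhere. Comparing a strengthened heuristic with an unaided optimum is the resource augmentation of Kalyanasundaram and Pruhs (2000). Our suppressive fire is a form of weighted round robin. Its factor of two for completion time objectives is due to Motwani, Phillips and Torng (1994), Kim and Chwa (2003) and Jäger and Warode (2024). In those problems all jobs must be finished, whereas Red may leave most Blues alive and earns returns as she goes.

The deterministic policy combines Lagrangian relaxation (Whittle, 1988), exponential change of measure (see Dupuis and Ellis, 1997) and independent rounding of schedules (Schulz and Skutella, 2002). The matching lower bound embeds a congestion problem whose approximability was determined by Paccagnan and Gairing (2024).

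Section 2 gives the model and the first result. Sections 3 and 4 describe the two policies and their guarantees. All proofs are in the appendix.

## 2 A General Model for a Conflict under Crossfire

Red faces $N$ Blues. The conflict is the following Markov decision process.

(i) Blue $j$ has an observed state $x_j$ in a countable set $\Omega_j$. In that state he has a *threat* $c_j(x_j)\ge0$, an *engagement hazard* $\delta_j(x_j)>0$ and a return $r_j(x_j)\ge0$. The total threat is $W=\sum_j c_j(x_j)$.

(ii) At each epoch a surviving Red either shoots at one Blue or disengages. Disengagement yields $R_d\ge0$ and ends the conflict.

(iii) A shot at Blue $j$ has hazard
$$H_j=W+\delta_j(x_j).$$
A Red with *protection factor* $s\ge1$ survives it with probability $\exp(-H_j/s)$.

(iv) If she survives, she earns $r_j(x_j)$ and Blue $j$ makes a transition according to a Markov law $P_j$. The other Blues do not change state.

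**Assumptions**

(1) The functions $r_j,c_j,\delta_j$ are bounded, and $\delta_j\ge\delta_0$ for some $\delta_0>0$.

(2) Threats never increase: $P_j(x,y)>0$ implies $c_j(y)\le c_j(x)$.

Discounting and retaliation are both included in $\delta_j$. Assumption (2) expresses the idea, already present in Model 2 of Glazebrook *et al.* (2007), that damage makes a Blue less lethal. If hazards accrue per unit time, protection $s$ is equivalent to firing $s$ times as fast.

Write $V_s(\pi)$ for the expected total return of policy $\pi$ under protection $s$. Our benchmark is always the unprotected optimum
$$V^*=\sup_\pi V_1(\pi).$$

When all threats vanish we recover the model of Glazebrook *et al.* (2007). Their Theorem 1 shows that, for $s=1$ and $R_d=0$, it is then optimal to shoot at a Blue of largest index
$$G_j(x)=\sup_{\tau\ge1}\frac{E_x\sum_{t<\tau}r_j(X_t)\exp\{-\sum_{u\le t}\delta_j(X_u)\}}{1-E_x\exp\{-\sum_{u<\tau}\delta_j(X_u)\}}.\tag{1}$$
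Here $X$ has law $P_j$ and $\tau$ is a stopping time.

An instance is *finite* if its state spaces are finite and its data are rational. Its size $n$ is its bit length plus the largest value of $c_j+\delta_j$. A *polynomial-time policy* computes each action from the instance and the history in time polynomial in $n$ and the number of shots so far.

**Theorem 1** *Let $p$ be a polynomial. Unless NP = RP, no polynomial-time policy $\pi$, even a randomised one, satisfies $V_1(\pi)\ge V^*/p(n)$ on all finite instances. This remains true if $R_d=0$ and each Blue makes at most one random transition.*

**Comments**

(a) Theorem 1 is the reason for granting Red some protection.

(b) Protection does not rescue the indices (1), even if the current threat is added to the engagement hazards. Let one Blue have threat 1, yield nothing and die at the first shot. Let a second have no threat and yield 1 at the $T$th shot, and take $\delta_j=1/T$. Then $V^*\ge e^{-3}$. The first Blue has index zero, so the index policy ignores him and earns at most $e^{-T/s}$.

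## 3 Index Policies with Suppressive Fire

Fix $s>2$ and $\rho\in(2,s)$, and put $\lambda=(s-\rho)/\rho^2$. The policy $\pi_\rho$ moves through a sequence of *decision points*. At each it computes
$$a_j=\frac{c_j(x_j)}{W H_j},\qquad 1\le j\le N,\tag{2}$$
taking $a_j=0$ if $W=0$. With probabilities proportional to $a_1,\dots,a_N,\lambda$, Red then either fires one *suppressive shot* at the corresponding Blue or begins a *burst*. Suppression thus divides her exposure among the Blues in proportion to their threats.

In a burst, Red calibrates each Blue as though the other Blues' threats were frozen. With $W$ and $x_j$ taken at the start of the burst, define the nominal hazard
$$\hat H_j(y)=W-c_j(x_j)+c_j(y)+\delta_j(y),\qquad y\in\Omega_j.\tag{3}$$
By Assumption (2), this is at least the true hazard $H_j$ throughout the burst.

Red follows the indices (1), computed with $\hat H_j/\rho$ in place of $\delta_j$. Before each shot she abandons the burst with probability
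$$1-\exp\{H_j/s-\hat H_j/\rho\},\tag{4}$$
and so reaches her next decision point. Abandonment takes no time.

**Theorem 2** *Suppose that $R_d=0$.*

*(i) If $s>2$ and $\rho=4s/(s+2)$, then*
$$V_s(\pi_\rho)\ \ge\ \frac{(s-2)^2}{(s-2)^2+32s}\,V^*.$$

*(ii) If $s>\rho=1+\sqrt2$, then*
$$V_s(\pi_\rho)\ \ge\ \Big(1-\frac{1+\sqrt2}{s}\Big)V^*.$$

**Comments**

(a) The policy needs only the current hazards and indices for single Blues. Part (i) gives a small constant but holds for every $s>2$. Part (ii) gives more than half of $V^*$ when $s=5$.

(b) The option to disengage adds at most $R_d$ to $V^*$. Let $\alpha$ be either of the shares above. If Red disengages at once with probability $\alpha/(1+\alpha)$ and otherwise follows $\pi_\rho$, she secures the share $\alpha/(1+\alpha)$ for every $R_d$.

## 4 The Protection Needed by a Deterministic Red

Say that an instance has *crossfire ratio at most* $\kappa$ if
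$$c_j(x)\le\kappa\{c_j(x)+\delta_j(x)\}\quad\text{for all } j \text{ and } x.\tag{5}$$
Every instance satisfies (5) with $\kappa=1$.

Let $s>1+\kappa$, and fix a rational $\epsilon>0$ with $(1+\epsilon)(1+\kappa+\epsilon)<s$. For a finite instance, take $\delta_0$ to be the least engagement hazard and define
$$\ell_k=\epsilon\delta_0(1+\epsilon)^k,\qquad 0\le k\le K,$$
where $K=O(n)$ is chosen so that $\ell_K$ is at least the initial total threat. The *level* of the conflict is the least $k$ with $W\le\ell_k$. Choose numbers $g_{jk}(x)$, with $\exp\{-g_{jk}(x)\}$ rational of polynomial length, such that
$$\frac{1+\epsilon}{s}\{\ell_k+c_j(x)+\delta_j(x)\}\ \le\ g_{jk}(x)\ \le\ \frac{\ell_k+c_j(x)+\delta_j(x)}{1+\kappa+\epsilon}.\tag{6}$$

Red selects a principal target $i$ and a final level $k_0$. Given prices $y=(y_{k_0},\dots,y_K)\ge0$, put
$$q_{jk}(x)=I\{c_j(x)\le\ell_k\}\exp\{-y_kc_j(x)/\ell_k\}.$$
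For each Blue she solves the discounted stopping problems
$$f_j(x,k)=\max\Big\{e^{-g_{jk}(x)}\sum_{x'}P_j(x,x')f_j(x',k),\ \ q_{j,k-1}(x)f_j(x,k-1)\Big\},\quad k>k_0.\tag{7}$$
At the final level, $f_j(x,k_0)=1$ for $j\ne i$, while
$$f_i(x,k_0)=e^{-g_{ik_0}(x)}\Big\{r_i(x)+\sum_{x'}P_i(x,x')f_i(x',k_0)\Big\}.\tag{8}$$

These solutions define an index for each Blue. It starts at $K$, and drops by one whenever it exceeds $k_0$ and the second term attains the maximum in (7). Red shoots at a Blue of largest index until all indices equal $k_0$, and thereafter shoots at Blue $i$. Different Blues may be given different prices. The appendix shows how to choose $i$, $k_0$ and the prices.

**Theorem 3** *Fix a rational $\kappa\in(0,1]$, and consider finite instances with crossfire ratio at most $\kappa$ and arbitrary $R_d$.*

*(i) For each $s>1+\kappa$ there is a constant $\gamma>0$ and a deterministic polynomial-time policy $\pi$ with $V_s(\pi)\ge\gamma n^{-2}V^*$ on all such instances. It either disengages at once or is an index policy of the above form.*

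*(ii) Let $1\le s<1+\kappa$ and let $p$ be a polynomial. Unless P = NP, no deterministic polynomial-time policy satisfies $V_s(\pi)\ge V^*/p(n)$ on all such instances.*

**Comments**

(a) The threshold is two for unrestricted crossfire. It tends to one as $\kappa\to0$, in agreement with the exact solution available when there is no crossfire.

(b) The difficult decision in part (ii) is whether to fight at all. A randomising Red can hedge that decision, so part (ii) does not apply to her. We have not determined whether efficient randomised policies can secure a constant share for $1<s\le2$, or whether deterministic ones can do so for $s>2$.

## Appendix

### A. Proof of Theorem 1

We reduce from maximum independent set. Take a graph with vertices $1,\dots,k$ and edges $1,\dots,m$, and put $M=3k$. We describe a Blue by the successive *drops* in his threat caused by Red's shots, in units of $M$. His initial threat is the sum of these drops.

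Vertex $i$ has two Blues, $i$ and $i'$. Put $b_i=4(m+i)$. Blue $i'$ has the single drop $b_i+3$. The first shot at Blue $i$ selects $z_i\in\{0,1\}$ by a fair coin, and his drops are as follows.

| | First three shots | Then, for each edge $l$ at $i$, in decreasing order |
|---|---|---|
| $z_i=1$ | $b_i+4,\ b_i+1,\ b_i+1$ | $4l+3,\ 4l+1$ |
| $z_i=0$ | $b_i+2,\ b_i+2,\ b_i+2$ | $4l+2,\ 4l+2$ |

The two paths have the same length and the same sum. One further Blue, the *prize*, has no threat and yields 1 at the $T$th shot. There are no other returns. Engagement hazards equal 1, apart from an adjustment below.

Suppose Red removes all threats and her $t$th shot has drop $d_t$. The threats then contribute $M\sum_t t\,d_t$ to her total hazard. This is least when the drops are in nonincreasing order, which is feasible for every $z$. Any other order costs at least $M$ more. The least value of $\sum_t t\,d_t$ is the sum of $\min(d,d')$ over unordered pairs of drops, including each drop paired with itself.

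Group the drops of each vertex into blocks according to their base, $b_i$ or $4l$. Each block has a fixed size and sum, and blocks with different bases occupy disjoint ranges. The interaction between two such blocks is therefore independent of $z$. The two blocks of an edge $l$ have interaction $16l+8$ if both ends have $z_i=0$, and $16l+6$ otherwise.

All remaining terms depend on a single $z_i$. We can offset them by adding polynomially bounded integers to the engagement hazard of the second shot at Blue $i$, separately for the two paths. Do this so that the least total hazard of removing all threats and collecting the prize is
$$h_0+Mf(z),\qquad f(z)=2\,\#\{\text{edges inside }Z\}-|Z|,\quad Z=\{i:z_i=0\}.$$
Deleting one end of each edge inside $Z$ leaves an independent set of size at least $-f(z)$. Hence the minimum $f^*$ of $f$ is minus the independence number, and any minimiser yields a maximum independent set.

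The quantity $h_0-T$ does not depend on $T$. Choose $T$, polynomially bounded, with $TM\ge h_0-T+M$. Collecting the prize while some threat remains then costs at least $h_0+M$.

By following the best order for one fixed minimiser, Red obtains
$$V^*\ge v_0:=2^{-k}\exp(-h_0-Mf^*).$$

Say that Red *guesses* $z_i=1$ if she shoots at Blue $i$ before Blue $i'$, and $z_i=0$ otherwise. Her guess is made before $z_i$ is revealed, and a wrong guess puts two drops out of order. Call a history *good* if it collects the prize with total hazard below $h_0+M(f^*+1)$. In a good history all guesses are right, $f(z)=f^*$, and there are at most $h_0+M$ shots.

Simulate a policy $\pi$ for $h_0+M$ shots, never killing Red and setting each $z_i$ equal to her guess. Let $\zeta$ be the probability that this produces a good history. With fair coins, and still ignoring Red's death, the probability would be $2^{-k}\zeta$. Therefore
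$$V_1(\pi)\le \zeta v_0+\exp\{-h_0-M(f^*+1)\}=(\zeta+2^ke^{-3k})v_0 .$$
If $V_1(\pi)\ge V^*/p(n)$, then $\zeta$ is at least inverse polynomial for large $k$. Repeating the simulation finds a maximum independent set with high probability in polynomial time, so NP = RP. ∎

### B. Proof of Theorem 2

Generate in advance, for each Blue, the sequence of states through which successive shots would take him. Call these sequences the *scripts*. A shot is identified by its target and its position in that target's script.

Let $\pi^*$ be a deterministic optimal policy for the unprotected Red. Given the scripts, it prescribes a sequence of shots. For each of these, write $w$ for the total threat when $\pi^*$ fires it, and $c,\delta$ for its target's threat and engagement hazard. Let $r_m$ be the return of the $m$th shot, and $h_m$ the sum of $w+\delta$ over the first $m$ shots. Then
$$V^*=E\sum_m r_me^{-h_m}.\tag{9}$$

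Run $\pi_\rho$ on the same scripts. For a fixed $m$, call the $m$th shot of $\pi^*$ the *item*, and let $i$ be its target. A shot is *outstanding* if it is among the first $m$ shots of $\pi^*$ and $\pi_\rho$ has not yet completed it. For $\epsilon\in(0,1]$, define at each decision point
$$D_m=\sum_{\text{outstanding, at } i}\hat H+\epsilon\sum_{\text{outstanding, not at } i}\hat H,$$
where $\hat H$ is the nominal hazard (3) that the shot would have in a burst starting now.

**Lemma 4** *Given the scripts, a burst kills Red with probability at most $\rho/s$. Given only the history at its start, its expected return is at least*
$$\epsilon\,E\Big[\sum_{m:\ \text{item outstanding}}r_me^{-D_m/\rho}\ \Big|\ \text{history}\Big].$$

*Proof.* By (4), each step of a burst is completed with probability $e^{-\hat H/\rho}$. Conditional on the burst ending at that step, Red is killed with probability
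$$\frac{e^{H/s}-1}{e^{\hat H/\rho}-1}\le\frac{H/s}{\hat H/\rho}\le\frac\rho s,$$
by convexity of the exponential. This proves the first claim.

The burst's expected return is that of the index policy in a problem without crossfire and with engagement hazards $\hat H_j/\rho$. That policy is optimal there, so it suffices to exhibit a competitor.

Select each Blue independently with probability $\epsilon$, and replay $\pi^*$ from its beginning. Use the recorded outcomes of shots already completed. Fire the remaining shots at selected Blues, and simulate the remaining shots at unselected Blues.

The resulting scripts have the correct conditional law and are independent of the selection. Blue $i$ is selected with probability $\epsilon$. Given this and the scripts, the nominal hazard incurred up to and including the item has mean $D_m$. Jensen's inequality completes the proof. ∎

**Lemma 5** *Suppose that either (a) $\rho=1+\sqrt2$ and $\epsilon=1$, or (b) $\rho>2$ and $\epsilon=(1-2/\rho)/4$. Fix the scripts and $m$. There is a nonnegative function $\Phi$ of the set of outstanding shots which is initially at most $\rho h_m$ and does not increase when a shot is completed. Let $\Delta_j$ be its decrease on completing the next shot at Blue $j$. Whenever the item is outstanding,*
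$$D_m\le\Phi\qquad\text{or}\qquad\sum_ja_j\Delta_j\ge1.\tag{10}$$

*Proof.* For both functions defined below, $D_m\le\Phi$ is immediate when $W=0$. Otherwise rescale hazards so that $W=1$, and write $c_j$ for Blue $j$'s present threat.

Call a Blue *behind* if he has an outstanding shot, and let $v$ be the total present threat of the Blues who are not behind. List those who are behind in the order in which $\pi^*$ fires their first outstanding shots. Let $W_j\le1$ be $v$ plus the present threats of $j$ and of those listed after him.

When $\pi^*$ fires the first outstanding shot at $j$, none of the Blues counted in $W_j$ is further along his script than he is now. Assumption (2) therefore gives $w\ge W_j$ for that shot. Consequently
$$a_j(w+\delta)=c_j\frac{w+\delta}{1+\delta}\ge c_jW_j,\qquad 2\sum_{j\text{ behind}}c_jW_j=1-v^2+\sum_{j\text{ behind}}c_j^2,\tag{11}$$
the identity following by telescoping. Similarly, every outstanding shot has $w\ge v$.

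*Case (a).* Let $\Phi$ be $\rho$ times the sum of $w+\delta$ over outstanding shots. If $v\ge1/\rho$, each such shot has $\hat H\le1+\delta\le\rho(w+\delta)$, so $D_m\le\Phi$. Otherwise (11) gives
$$\sum_j a_j\Delta_j\ge\rho(1-\rho^{-2})/2=1.$$

*Case (b).* Put $\theta=4\epsilon=1-2/\rho$. Let $b$ be the total threat of the Blues other than $i$ when $\pi^*$ fires the item, so that $v\le b$. Define $A,B,C$ by summing the following contributions over outstanding shots.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| Shot at $i$ | $w-c-b$ | $b$ | $c+\delta$ |
| Other shot | $(1-\theta)(w+\delta)$ | $\theta b$ | $\theta\delta$ |

All entries are nonnegative, and each row sums to at most $w+\delta$. Put
$$\phi=A+B+\sqrt{A^2+2AB},\qquad \Phi=\frac{\phi+2C}{1-\theta}.$$
Since $\phi\le2(A+B)$, the initial bound holds. Monotonicity is clear.

The identity $(\phi-B)^2=2A\phi$ shows that, for $0\le u<1$,
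$$\phi\le\frac{2\{A+(1-u)B\}}{1-u^2},\tag{12}$$
with equality at $u=B/\phi$ when $A>0$. Indeed, for $\phi>0$ the difference between the two sides is $(B-u\phi)^2/\{(1-u^2)\phi\}$.

Write $\sigma=c_i$. If $\sigma\ge3/4$, the decrease in $C$ alone gives $a_i\Delta_i\ge2\sigma^2>1$. Suppose then that $\sigma<3/4$.

Let $T$ be the number of outstanding shots at $i$ plus $\theta$ times the number of other outstanding shots. Then $B=bT$. Since $\epsilon\le\theta(1-\sigma)$, we also have
$$D_m\le(1-\sigma)T+C.$$
We are done unless $\phi<(1-\sigma)T$, which we now assume.

This forces $A>0$. For if $A=0$, only Blue $i$ is behind, so $b\ge v=1-\sigma$ and $\phi=bT\ge(1-\sigma)T$. Take $u=B/\phi<1$. Then
$$v\le b\le u(1-\sigma).\tag{13}$$

Apply (12) with this $u$ before and after a shot. By (11), each Blue $j\ne i$ who is behind satisfies
$$a_j\Delta_j\ge\frac{2c_jW_j}{1-u^2}.$$
For Blue $i$ we obtain
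$$a_i\Delta_i\ \ge\ \frac{\sigma}{1+\delta}\Big\{2\delta+2\sigma+\frac{2(W_i-\sigma-ub)}{1-u^2}\Big\}\ \ge\ \sigma\min\Big\{2,\ 2\sigma+\frac{2(W_i-\sigma-ub)}{1-u^2}\Big\}.$$

If the minimum is 2, telescope as in (11) with Blue $i$ omitted. By (13),
$$\sum_ja_j\Delta_j\ge2\sigma+\frac{(1-\sigma)^2-v^2}{1-u^2}\ge2\sigma+(1-\sigma)^2\ge1.$$
Otherwise (11) and (13) give
$$\sum_ja_j\Delta_j\ge2\sigma^2+\frac{1-v^2-\sigma^2-2\sigma ub}{1-u^2}\ge2\sigma^2+(1-\sigma^2)\ge1.$$
This proves (10). ∎

To prove the theorem, fix the scripts and $m$. At decision point $t$, let $Y_t$ equal 1 if the item has been completed, 0 if Red has died without completing it, and $e^{-\Phi/\rho}$ otherwise. Let $Z_t=e^{-D_m/\rho}$ if a burst starts at $t$ with the item outstanding, and $Z_t=0$ otherwise.

Suppose that Red is alive and the item is outstanding. A suppressive shot at $j$ multiplies $Y_t$, in expectation, by at least
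$$\exp(\Delta_j/\rho-H_j/s)\ge1+\Delta_j/\rho-H_j/s.$$
By Lemma 4, a burst multiplies it in expectation by at least $1-\rho/s$. Note that $\sum_ja_jH_j\le1$ and $(1+\lambda\rho)/s=1/\rho$. Hence the conditional mean of $Y_{t+1}-Y_t+Z_t/(\lambda\rho)$ is at least
$$\frac{Y_t}{\rho(\lambda+\sum_ja_j)}\Big\{\sum_ja_j\Delta_j+e^{(\Phi-D_m)/\rho}-1\Big\},$$
which is nonnegative by (10).

By Assumption (1), Red's probability of dying between successive decision points is bounded away from zero. Summing over $t$ therefore gives
$$e^{-h_m}\le Y_0\le P(\text{item completed}\mid\text{scripts})+\frac1{\lambda\rho}E\Big[\sum_tZ_t\ \Big|\ \text{scripts}\Big].$$

Multiply by $r_m$, sum over $m$ and average over the scripts. Distinct items are distinct shots, so the first terms total at most $V_s(\pi_\rho)$. By Lemma 4, the second terms total at most $1/(\epsilon\lambda\rho)$ times the expected return from bursts. With (9), this yields
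$$V^*\le\Big\{1+\frac{\rho}{\epsilon(s-\rho)}\Big\}V_s(\pi_\rho).$$
Case (a) gives part (ii). In case (b) with $\rho=4s/(s+2)$, we have $\epsilon(s-\rho)/\rho=(s-2)^2/(32s)$, which gives part (i). ∎

### C. Proof of Theorem 3(i)

Let $V(i,k_0)$ be the expected return which an optimal unprotected policy earns from shots at Blue $i$ fired at level $k_0$. Then
$$V^*\le R_d+\sum_{i,k_0}V(i,k_0).$$
It suffices to compute, for every pair $(i,k_0)$, a policy and a lower bound on its return, such that the bound is at least a constant times the largest $V(i,k_0)$ for a maximising pair. Red then chooses the best of these bounds and $R_d$.

Fix a maximising pair, and write $V$ for its value. We may assume $V>R_d$, so that $V\ge V^*/\{1+N(K+1)\}$. Following a shortest path to a positive return shows that $-\ln V$ is polynomially bounded.

**An upper bound.** Put $Z_j(y)=q_{jK}(x_j^0)f_j(x_j^0,K)$, where $x_j^0$ is the initial state. We claim that
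$$V\le \exp\Big(\sum_ky_k\Big)\prod_jZ_j(y).\tag{14}$$

Define
$$F(x,k)=\exp\Big(\sum_{k_0\le k'<k}y_{k'}\Big)\prod_jf_j(x_j,k).$$
If $W\le\ell_{k-1}$, then $\prod_jq_{j,k-1}(x_j)\ge e^{-y_{k-1}}$, so (7) gives $F(x,k)\ge F(x,k-1)$. Let $F(x)$ be $F(x,k)$ at the current level $k$, and zero below level $k_0$.

At level $k$ we have $\ell_k+\delta_j\le(1+\epsilon)H_j$ and, by (5), $c_j\le\kappa H_j$. Thus $g_{jk}\le H_j$ by (6). Equations (7) and (8) now give, for every shot,
$$F(x)\ge e^{-H_j}\big\{r_j(x_j)I(j=i,\ k=k_0)+EF(x')\big\}.$$
Iteration bounds $V$ by $F(x^0)\le F(x^0,K)$. Since $\prod_jq_{jK}(x_j^0)\ge e^{-y_K}$, this proves (14).

**A change of measure.** Fix $y$ and the stopping rules from (7). A *run* $\omega$ of Blue $j$ records his states until his index reaches $k_0$. For Blue $i$ it continues up to one marked shot at level $k_0$.

Let $\nu_j(\omega)$ be the probability of the run, multiplied for Blue $i$ by the return of the marked shot. Let $g(\omega)$ be the sum of $g_{jk}$ over its shots, and $\xi_{jk}$ the Blue's threat when his index reaches $k$. Then
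$$Q_j(\omega)=\nu_j(\omega)e^{-g(\omega)}\prod_kI(\xi_{jk}\le\ell_k)e^{-y_k\xi_{jk}/\ell_k}\Big/Z_j(y)$$
is a probability distribution on runs. Put
$$\alpha_j=E_{Q_j}\{g+\ln(Q_j/\nu_j)\},\qquad b_{jk}=E_{Q_j}\xi_{jk}/\ell_k\in[0,1].$$
Since $\alpha_j+\sum_ky_kb_{jk}=-\ln Z_j(y)$, inequality (14) becomes
$$\sum_j\alpha_j+\sum_ky_k\Big(\sum_jb_{jk}-1\Big)\le-\ln V.\tag{15}$$
Jensen's inequality gives $\alpha_j\ge0$ for $j\ne i$, and $\alpha_i\ge-\ln(s\max r_i/\delta_0)$.

**Choosing prices.** We use the following result of Zinkevich (2003). On a compact convex set of diameter $d$, against linear gains whose gradients have norm at most $L$, projected gradient ascent for $J$ rounds has average regret at most $dL/\sqrt J$.

Apply this to prices in the box $0\le y_k\le B$, with gradient $(\sum_jb_{jk}-1)_k$ evaluated at the current prices. Take $J=\{BN(K+1)\}^2$. Writing bars for averages over the rounds, (15) gives
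$$\sum_j\bar\alpha_j+B\sum_k\Big(\sum_j\bar b_{jk}-1\Big)^+\le1-\ln V.\tag{16}$$
By the bounds on $\alpha_j$ and $-\ln V$, a polynomially large $B$ ensures that $\sum_j\bar b_{jk}\le1+\epsilon$ for every $k$.

**The policy.** Assign each Blue one of the $J$ price vectors, and use the resulting index policy. When Red shoots at Blue $j$ with index $k$, every other Blue $j'$ has threat at most $\xi_{j'k}$.

Her return is at least the sum, over combinations of runs, of $\prod_j\nu_j(\omega_j)$ times her survival probability. Jensen's inequality under $\prod_jQ_j$ bounds this below by $e^{-\Gamma}$, where
$$\Gamma=\sum_jE_{Q_j}\Big\{\ln\frac{Q_j}{\nu_j}+\frac1s\sum_{\text{shots}}(c_j+\delta_j)\Big\}+\frac1s\sum_k\ell_k\sum_{j\ne j'}t_{jk}b_{j'k}.$$
Here $t_{jk}$ is the $Q_j$-expected number of shots at index $k$.

If the assignments are independent and uniform, the bound on $\sum_j\bar b_{jk}$, together with (6) and (16), gives
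$$E\Gamma\le\sum_j\bar\alpha_j\le1-\ln V.$$
Each term of $\Gamma$ involves at most two Blues. We can therefore fix the assignments one at a time without increasing its conditional mean. This gives a deterministic policy with certified return $e^{-\Gamma}\ge V/e$.

Finally, (7) is solved by linear programming, and (8) and all the $Q_j$-expectations are obtained from linear equations. Rounding the prices, the factors $q_{jk}$ and the logarithms to polynomially many bits adds at most a constant to the bound on $\Gamma$. Since $N(K+1)=O(n^2)$, the result follows. ∎

### D. Proof of Theorem 3(ii)

We use the label cover theorem of Raz (1998), in the regular form of Feige (1998). For each $\eta>0$ there are finite sets $\Sigma,\Sigma'$ and an integer $k$ with the following property. An instance consists of a simple bipartite graph whose right degrees all equal $k$, with a map $\Sigma\to\Sigma'$ on each edge. A labelling satisfies an edge if its map takes the left label to the right label. It is NP-hard to distinguish instances in which some labelling satisfies every edge (YES) from those in which none satisfies more than a fraction $\eta$ (NO).

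**A congestion problem.** This step uses Feige's partition systems, as do Paccagnan and Gairing (2024). Create a *resource* $(v,x)$ for each right vertex $v$ and each $x\in\{1,\dots,k\}^{\Sigma'}$. If the $t$th edge at $v$ maps the label of its left vertex to $\sigma$, that left vertex uses all resources $(v,x)$ with $x_\sigma=t$.

Number the resources $1,\dots,m$, and let $u_l$ be the number of users of resource $l$. Every left labelling has $\sum_lu_l=m$. In a YES instance, some labelling has all $u_l=1$.

Two distinct edges at $v$ share none of its resources if they give the same $\sigma$, and a fraction $k^{-2}$ otherwise. Thus the mean of $u_l(u_l-1)$ is the probability that two independently chosen edges at a random $v$ disagree. In a NO instance this is at least $1-\eta$, as is seen by labelling each $v$ according to a random edge. Hence, in a NO instance, every left labelling has
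$$\sum_lu_l^2\ge(2-\eta)m.\tag{17}$$

**The conflict.** Put $a=1/\kappa-1$. Since $s<1+\kappa=(2+a)/(1+a)$, we can fix a rational $\eta$ with
$$\frac{1+a}{2}+\eta<\frac{2+a-\eta}{2s}.\tag{18}$$
Let $N$ now be the number of left vertices, and put
$$Q=(N+m)^4,\quad \mu_l=(2Q^2)^{-l},\quad d_l=\mu_l/Q^3,\quad \delta_0=d_m2^{-Q^2m},\quad \Delta=\frac{\eta Qm}{N+1}.$$

Each left vertex is a Blue with initial threat 1. The first shot at him has engagement hazard $\Delta$ and selects his label uniformly. He then passes through $Q^2$ *stages* for each resource $l$ that he uses, in increasing order of $l$. A shot passes an $l$-stage with probability $\mu_l$. After the first shot, his threat $c$ is the sum of $d_l$ over his remaining stages, and his engagement hazard is $ac+\delta_0$.

There is also a prize with no threat. The first shot at the prize has engagement hazard $\Delta$. Each later shot has engagement hazard $\delta_0$ and, while the prize is alive, yields $\delta_0$ and kills it with probability $\delta_0$. There are no other returns. The instance has size polynomial in $Q$, and satisfies (5) when $Q$ is large.

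**YES instances.** Red fires once at each of the $N$ Blues. With probability $|\Sigma|^{-N}$ she obtains a given labelling with all $u_l=1$. She then clears the resources in increasing order and attacks the prize.

While $k'$ stages of resource $l$ remain, her hazard per shot is at most $(1+a)(k'+2)d_l$. Each stage takes $1/\mu_l$ shots on average. By Jensen's inequality,
$$-\ln V^*\le Qm\Big\{\frac{1+a}2+\eta+o(1)\Big\}.\tag{19}$$

**NO instances.** Condition on the labels, and consider any policy with protection $s$. Suppose that Red shoots at a Blue in an $l$-stage, when $k'$ such stages remain in total and $k''$ of them are his. She survives with probability at most $e^{-\mu_l\psi}$, where
$$\psi=\frac{k'+ak''}{sQ^3}\le\psi_0:=\frac{N+a}{Q}.$$

For large $Q$ we have $e^{(1-\psi_0)\psi}\le1+\psi$, and so
$$e^{-\mu_l\psi}\big\{1-\mu_l+\mu_le^{(1-\psi_0)\psi}\big\}\le1.$$
It follows that the indicator of Red's survival, multiplied by $\exp\{(1-\psi_0)\sum\psi\}$ with the sum taken over the stages passed, is a supermartingale.

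Once all stages have been passed, (17) gives
$$\sum\psi\ge\frac{Q}{2s}\sum_lu_l(u_l+a)\ge Qm\,\frac{2+a-\eta}{2s}.$$
This bounds Red's probability of surviving until all threats are removed. After that time the prize yields at most 1 in expectation. Before it, $W\ge d_m$, so the prize yields at most $s\delta_0/d_m$ in expectation. Her expected return from the prize is therefore at most
$$\exp\Big[-Qm\Big\{\frac{2+a-\eta}{2s}-o(1)\Big\}\Big].\tag{20}$$

**The decision.** By (18), we can take $R_d$ to be a power of two such that, for some constant $\beta>0$ and all large $Q$, two statements hold. In YES instances, (19) gives $V^*\ge e^{\beta Qm}R_d$. In NO instances, (20) is at most $e^{-\beta Qm}R_d$.

In a YES instance, immediate disengagement earns at most $e^{-\beta Qm}V^*$. In a NO instance, $V^*\ge R_d$, while a policy which begins with a shot earns at most
$$\big(e^{-\Delta/s}+e^{-\beta Qm}\big)R_d.$$
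Both factors are smaller than any inverse polynomial in $n$. A deterministic policy with $V_s(\pi)\ge V^*/p(n)$ must therefore shoot first in every large YES instance and disengage in every large NO instance. Its first action decides label cover, so P = NP. ∎

## References

Chen, L. L., Xu, A., Szechtman, R., Yan, C. & Vanterpool, V. (2026), 'Meeting uncertain threats with feedback', arXiv:2607.13648.

Dupuis, P. & Ellis, R. S. (1997), *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, New York.

Feige, U. (1998), 'A threshold of ln n for approximating set cover', *J. ACM* **45**, 634–652.

Friedman, Y. (1977), 'Optimal strategy for the one-against-many battle', *Oper. Res.* **25**, 884–888.

Gittins, J. C. & Jones, D. M. (1974), A dynamic allocation index for the sequential design of experiments, *in* 'Progress in Statistics', North-Holland, Amsterdam, pp. 241–266.

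Glazebrook, K. D., Kirkbride, C., Mitchell, H. M., Gaver, D. P. & Jacobs, P. A. (2007), 'Index policies for shooting problems', *Oper. Res.* **55**, 769–781. Cited in the version of Naval Postgraduate School report NPS-OR-06-004.

Glazebrook, K. D. & Washburn, A. (2004), 'Shoot-look-shoot: a review and extension', *Oper. Res.* **52**, 454–463.

Jäger, S. & Warode, P. (2024), Simple approximation algorithms for minimizing the total weighted completion time of precedence-constrained jobs, *in* 'Symposium on Simplicity in Algorithms', SIAM.

Kalyanasundaram, B. & Pruhs, K. (2000), 'Speed is as powerful as clairvoyance', *J. ACM* **47**, 617–643.

Kikuta, K. (1983), 'A note on the one against many battle', *Oper. Res.* **31**, 952–956.

Kim, J.-H. & Chwa, K.-Y. (2003), 'Non-clairvoyant scheduling for weighted flow time', *Inform. Process. Lett.* **87**, 31–37.

Klimov, G. P. (1974), 'Time-sharing service systems I', *Theory Probab. Appl.* **19**, 532–551.

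Lin, K. Y. (2014), 'New results on a stochastic duel game with each force consisting of heterogeneous units', *Nav. Res. Logist.* **61**, 56–65.

Manor, G. & Kress, M. (1997), 'Optimality of the greedy shooting strategy in the presence of incomplete damage information', *Nav. Res. Logist.* **44**, 613–622.

Motwani, R., Phillips, S. & Torng, E. (1994), 'Nonclairvoyant scheduling', *Theoret. Comput. Sci.* **130**, 17–47.

Nash, P. (1980), 'A generalised bandit problem', *J. Roy. Statist. Soc.* **B42**, 165–169.

Paccagnan, D. & Gairing, M. (2024), 'In congestion games, taxes achieve optimal approximation', *Oper. Res.* **72**, 966–982.

Raz, R. (1998), 'A parallel repetition theorem', *SIAM J. Comput.* **27**, 763–803.

Schulz, A. S. & Skutella, M. (2002), 'Scheduling unrelated machines by randomized rounding', *SIAM J. Discrete Math.* **15**, 450–469.

Whittle, P. (1988), 'Restless bandits: activity allocation in a changing world', *J. Appl. Probab.* **25A**, 287–298.

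Zinkevich, M. (2003), Online convex programming and generalized infinitesimal gradient ascent, *in* 'Proceedings of the 20th International Conference on Machine Learning', pp. 928–936.
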